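\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\epsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Error profiles of low rank approximations]{On the error profiles of low rank approximations of Prony systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the nodes of a spike train
$$F(x)=\sum_{i=1}^d a_i\delta(x-x_i)$$
are contracted by a factor $h\to0$, its moments approach those of signals with $l<d$ real nodes. We find the rate for every $F$ and every $l$. The distance has exact order $h^{\kappa_l}$, where $\kappa_l$ is the number of initial moments of $F$ that $l$ real, possibly multiple, nodes can reproduce. For generic $F$ we also find the leading constant. The sequences of exponents that occur on open sets of signals are precisely
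$$2=\kappa_1<\kappa_2<\dots<\kappa_{d-1},\qquad \kappa_l\le 2l,$$
so they are counted by a Catalan number. The singular values of the moment Hankel matrix generically show only one of these sequences. Our lower bound rests on a result of independent interest: every linear image of the cone of real-rooted polynomials of degree at most $l$ is closed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

The \emph{Prony system} asks for amplitudes $a_1,\dots,a_d$ and nodes $x_1,\dots,x_d$ with prescribed moments:
\begin{equation}\label{eq.prony}
\sum_{j=1}^d a_jx_j^k=m_k,\qquad k=0,1,\dots,N.
\end{equation}
Here the nodes and the amplitudes are real. These equations describe quadrature formulas, partial realizations of linear systems \cite{BL}, and decompositions of binary forms into powers of linear forms \cite{Ble,CO}. In signal processing they express the recovery of a spike train
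$$F(x)=\sum_{j=1}^d a_j\delta(x-x_j)$$
from its moments $m_k(F)=\pair{F}{x^k}$, where $\pair{F}{f}=\sum_j a_jf(x_j)$.

\smallskip

If the nodes are close together and the measurements are noisy, a signal with fewer nodes may explain the data equally well. Algorithms usually choose the number of nodes from the singular values of the Hankel matrix
$$H_d(F)=\big(m_{i+j}(F)\big)_{i,j=0}^{d-1}.$$
We study how many real nodes are actually needed at each level of accuracy.

\smallskip

Let $\cP_d$ be the space of signals with nodes $x_1<\dots<x_d$ and non-zero amplitudes, and let $\cP_0$ consist of the zero signal. A signal $F\in\cP_d$ determines the clusters
$$F_h(x)=\sum_{j=1}^d a_j\delta(x-hx_j),\qquad h>0 .$$
Write $\bar m=(m_0,\dots,m_{2d-2})$. For $0\le l<d$ the error of the best approximation with $l$ nodes is
\begin{equation}\label{eq.error}
E_l(F,h)=\inf\big\{\|\bar m(F_h)-\bar m(\tilde F)\| \ :\ \tilde F\in\cP_0\cup\dots\cup\cP_l\big\}.
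\end{equation}
The norm is Euclidean, and no bounds are imposed on the nodes or the amplitudes of $\tilde F$.

\smallskip

Goldman and Yomdin \cite{GY} treat two separate aspects of such approximations. The first is exact fitting. They introduce the set $\Sigma_{d,l,p}$ of those $F\in\cP_d$ whose moments $m_0,\dots,m_p$ are shared by a signal with at most $l$ nodes, point out that these sets stratify $\cP_d$, and examine the case $l=1$, $p=2$. The second is a lower bound for the error in terms of the minors of $H_d$. For a cluster it gives $E_l(F,h)\ge ch^{2d-2}$ for all $l<d$ \cite[Corollary 3.2]{GY}. Their Remark 4 notes that control of the lower moments would improve the exponent.

Liu and Zhang \cite{LZ} later proved that $2d-2$ is the correct worst case exponent for detecting the number of nodes from Fourier data, and the constants were improved in \cite{LA}. The reconstruction error at noise levels below $h^{2d-1}$, where no node is lost, is described in \cite{AGY,BGY}. These estimates are uniform over classes of signals. Our question concerns an individual signal and all $l$ at once, and it joins the two parts of \cite{GY}.

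\begin{problem}\label{prob.main}
Given $F\in\cP_d$, find the orders of $E_0(F,h),\dots,E_{d-1}(F,h)$ as $h\to0$. Are they determined by exact moment fitting? Which sequences of orders occur on open subsets of $\cP_d$?
\end{problem}

Let $\kappa_l(F)$ be the largest number of initial moments of $F$ that can be reproduced with at most $l$ real nodes, counted with multiplicity (Definition \ref{def.profile}). We call $(\kappa_0(F),\dots,\kappa_{d-1}(F))$ the \emph{profile} of $F$.

\smallskip

The first main result, in Section \ref{sec.profiles}, lists the generic profiles. There are exactly $\frac1d\binom{2d-2}{d-1}$ of them, indexed by Dyck paths, and they range from $\kappa_l=l+1$ to $\kappa_l=2l$ for $l\ge 1$. This also determines which patterns of membership in all the sets $\Sigma_{d,l,p}$ hold on open sets. See Theorem \ref{thm.catalan}.

The closest earlier result is Blekherman's theorem \cite{Ble} on the typical real ranks of binary forms, conjectured in \cite{CO}. In our terms it gives the typical numbers of nodes needed for one fixed number of moments. Theorem \ref{thm.catalan} determines how these numbers can be combined over all truncations of the moment sequence. If the nodes need not be real, the profile is equivalent to the classical linear complexity profile \cite{Mas}, which has a single generic value. For stable, rather than real, nodes, Byrnes and Lindquist \cite{BL} showed that truncation does not generically preserve the stability of a minimal realization.

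\smallskip

The second main result, in Section \ref{sec.error}, is that
$$E_l(F,h)\asymp h^{\kappa_l(F)}\qquad\text{for every } F\in\cP_d \text{ and every } l<d .$$
We determine the leading constant within a factor $\sqrt{l+1}$ for all $F$, and exactly for generic $F$. The formula for the exponent extends to several clusters and to Fourier data. See Theorems \ref{thm.order} and \ref{thm.clusters}. In particular, on an open set of signals the error has order $h^{l+1}$, while the $(l+1)$-st singular value of $H_d(F_h)$ has order $h^{2l}$.

The difficulty lies in the lower bound. After rescaling, good approximations of $F_h$ fit the moments of $F$ only in the limit, and their nodes may escape to infinity. Such limits need not come from exact fits. For instance, $(m_0,m_1)=(0,1)$ is the limit of the moments of $t\delta(x-1/t)$ as $t\to0$, but no single node produces it. General semi-algebraic arguments give only that $E_l$ has some rational exponent. We identify the exponent by means of a closedness theorem for real-rooted polynomials, Theorem \ref{thm.closed}, which is proved in Section \ref{sec.closed}.

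\section{Generic fitting profiles}\label{sec.profiles}

A real polynomial is called \emph{hyperbolic} if all its roots are real. Multiple roots and constants are allowed. Let $\Pi_l$ be the space of real polynomials of degree at most $l$, with the Euclidean norm of the coefficients. Let $\cH_l\subset\Pi_l$ be the cone of hyperbolic polynomials, including $0$. It is closed, by Hurwitz's theorem.

\begin{definition}\label{def.profile}
A monic polynomial $Q$ of degree $s$ \emph{fits $n$ moments} of a signal $F$ if
\begin{equation}\label{eq.fit}
\pair{F}{x^jQ}=0,\qquad 0\le j<n-s .
\end{equation}
Let $L_n(F)$ be the least degree of a monic hyperbolic polynomial that fits $n$ moments of $F$. For $F\in\cP_d$ and $0\le l<d$ put
$$\kappa_l(F)=\max\{n\ge0\ :\ L_n(F)\le l\}.$$
\end{definition}

The number $L_n(F)$ depends only on the vector
$$\mu_n(F)=(m_0(F),\dots,m_{n-1}(F)).$$
Conditions \eqref{eq.fit} are the linear equations of Prony's method, and the next lemma recalls their classical meaning (compare \cite[Theorem 2.3]{GSY}). For a fixed $F$ put $\Lambda_Q(f)=\pair{F}{f\bmod Q}$, where $f\bmod Q$ is the remainder of division by $Q$. This functional is a combination of values and derivatives at the roots of $Q$, that is, a signal with multiple nodes.

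\begin{lemma}\label{lem.basic}
Let $F\in\cP_d$, and let $Q$ be monic of degree $s$.
\begin{enumerate}[label=(\alph*)]
\item If $Q$ fits $n\ge s$ moments of $F$, then $\Lambda_Q(x^k)=m_k(F)$ for $k<n$, and
$$m_n(F)-\Lambda_Q(x^n)=\pair{F}{x^{n-s}Q}.$$
\item If $Q$ is hyperbolic, there is a sequence of signals with at most $s$ nodes whose $k$-th moments tend to $\Lambda_Q(x^k)$ for every $k$.
\item If $\tilde F\in\cP_s$ and $\mu_n(\tilde F)=\mu_n(F)$, then $L_n(F)\le s$.
\item For $0\le l<d$ we have $l\le\kappa_l(F)\le d+l-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge s$ the difference $x^k-(x^k\bmod Q)$ is $Q$ times a monic polynomial of degree $k-s$, and for $k<s$ it is zero. This gives (a).

For (b), approximate $Q$ by monic polynomials $\tilde Q$ with $s$ simple real roots. The remainder depends continuously on the divisor. Since $f\bmod\tilde Q$ is the Lagrange interpolant of $f$ at the roots of $\tilde Q$, the functional $\Lambda_{\tilde Q}$ is a signal supported on these roots.

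For (c), take the monic polynomial whose roots are the nodes of $\tilde F$.

Finally, any monic polynomial of degree $l$ fits $l$ moments. If $\pair{F}{x^jQ}=0$ for all $j<d$, then $Q$ vanishes at the $d$ nodes of $F$, because the Vandermonde matrix is invertible. This is impossible for $s\le l<d$, and (d) follows.
\end{proof}

From now on $d\ge2$.

\begin{definition}
A sequence of integers $(k_0,\dots,k_{d-1})$ is \emph{admissible} if
$$k_0=0,\qquad 2=k_1<k_2<\dots<k_{d-1},\qquad k_l\le 2l\ \text{ for all } l.$$
\end{definition}

Given an admissible sequence, put $k_d=2d$ and $r_n=\min\{l:k_l\ge n\}$ for $2\le n\le 2d$. Then
\begin{equation}\label{eq.path}
r_2=1,\qquad r_{n+1}-r_n\in\{0,1\},\qquad 2r_n\ge n,\qquad r_{2d}=d .
\end{equation}
Conversely, each solution of \eqref{eq.path} comes from exactly one admissible sequence, with $k_l=\max\{n:r_n\le l\}$ for $l\ge 1$. Conditions \eqref{eq.path} say that $n\mapsto 2r_n-n$ is a Dyck path with $2d-2$ steps. Hence the number of admissible sequences is the Catalan number $\frac1d\binom{2d-2}{d-1}$. For $d=4$ they are
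$$(0,2,4,6),\quad(0,2,4,5),\quad(0,2,3,6),\quad(0,2,3,5),\quad(0,2,3,4).$$

\begin{theorem}\label{thm.catalan}
The generic profiles are exactly the admissible sequences:
\begin{enumerate}[label=(\Roman*)]
\item There is an open dense semi-algebraic set $U_d\subset\cP_d$ on which the profile is locally constant and admissible. A signal $F\in U_d$ belongs to $\Sigma_{d,l,p}$ if and only if $p<\kappa_l(F)$.
\item Every admissible sequence is the profile of all the signals in some non-empty open subset of $\cP_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\cP_i$ the Jacobian of $\mu_n$ is a confluent Vandermonde matrix, with some columns multiplied by the non-zero amplitudes. So $\mu_n:\cP_i\to\R^n$ is a submersion when $2i\ge n$. When $2i<n$, its image is nowhere dense.

\smallskip

We start with (I). The set $Y_{n,l}=\bigcup_{i\le l}\mu_n(\cP_i)$ is semi-algebraic, so its boundary is closed, semi-algebraic and nowhere dense. Put
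$$U_d=\{F\in\cP_d\ :\ \mu_n(F)\notin\partial Y_{n,l}\ \text{ for } 1\le n\le 2d,\ 0\le l<d\}.$$
The maps $\mu_n$ involved are continuous and open on $\cP_d$, so $U_d$ is open and dense. For $F\in U_d$ and $1\le n\le2d$, Lemma \ref{lem.basic} gives
$$\kappa_l(F)\ge n\ \Longrightarrow\ \mu_n(F)\in\overline{Y_{n,l}}\ \Longrightarrow\ \mu_n(F)\in\operatorname{int}Y_{n,l}\ \Longrightarrow\ \kappa_l(F)\ge n .$$
This proves the statement about $\Sigma_{d,l,p}$, and shows that $\kappa_l$ is locally constant on $U_d$. Since $Y_{2l+1,l}$ has no interior, $\kappa_l(F)\le2l$. In particular $\kappa_0(F)=0$, which means that $m_0(F)\ne0$. Then $x-m_1(F)/m_0(F)$ fits two moments, so $\kappa_1(F)=2$.

Now let $1\le l\le d-2$ and $n=\kappa_l(F)$. Choose $G^*\in\cP_i$, $i\le l$, with $\mu_n(G^*)=\mu_n(F)$. Then $n\le\kappa_i(F)\le 2i$. Consider the maps
$$\Phi_t:\cP_i\times\R\to\R^{n+1},\qquad \Phi_t(G,b)=\big(m_k(G)+b\,t^{n-k}\big)_{k=0}^n .$$
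The map $\Phi_0(G,b)=(\mu_n(G),m_n(G)+b)$ is a submersion, and it takes the value $\mu_{n+1}(F)$ at a point $(G^*,b^*)$. By the implicit function theorem $\Phi_t$ also takes this value for small $t\ne0$. But $\Phi_t(G,b)$ is the moment vector of $G+bt^n\delta(x-1/t)$, which has at most $l+1$ nodes. Hence $\kappa_{l+1}(F)>\kappa_l(F)$, and (I) is proved.

\smallskip

For (II) we add one moment at a time, as Blekherman \cite{Ble} does. To control all the truncations together, we carry along a second, non-real solution of the same Prony system. At each stage it excludes real solutions with fewer nodes.

\begin{lemma}\label{lem.certificate}
Let $W$ be a real polynomial of degree $n+1$ with simple roots. Split its roots into a set $X\subset\R$ of $r\ge n/2$ points and a set $Z$ which contains a non-real point. Put
$$G(x)=\sum_{\xi\in X}\frac{\delta(x-\xi)}{W'(\xi)}.$$
Then
\begin{equation}\label{eq.residues}
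m_k(G)=-\sum_{z\in Z}\frac{z^k}{W'(z)},\qquad 0\le k<n,
\end{equation}
and $\mu_n(G)$ has an open neighborhood $V\subset\R^n$ such that $L_n(F)=r$ for every signal $F$ with $\mu_n(F)\in V$.
\end{lemma}

\begin{proof}
For $k\le\deg W-2$ the residues of $x^k/W$ sum to zero, which is \eqref{eq.residues}. Since $\mu_n$ is a submersion on $\cP_r$, every vector near $\mu_n(G)$ comes from a signal with $r$ nodes. So $L_n\le r$ there.

Suppose that $L_n\le r-1$ along a sequence of moment vectors tending to $\mu_n(G)$. Normalize the corresponding polynomials to have norm one, and pass to a limit. We get a non-zero $Q\in\cH_{r-1}$ with $\pair{G}{x^jQ}=0$ for $0\le j\le n-r$. By \eqref{eq.residues},
$$\sum_{z\in Z}z^j\,\frac{Q(z)}{W'(z)}=0,\qquad 0\le j\le n-r .$$
Since $|Z|=n-r+1$, this is a square Vandermonde system, and $Q$ vanishes on $Z$. This contradicts the hyperbolicity of $Q$.
\end{proof}

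Fix an admissible sequence, with $r_n$ as in \eqref{eq.path}. For $n=2,\dots,2d$ we construct data $W_n,X_n,Z_n,G_n,V_n$ as in Lemma \ref{lem.certificate}, such that $|X_n|=r_n$ and
\begin{equation}\label{eq.nested}
\mu_k(G_n)\in V_k,\qquad 2\le k\le n .
\end{equation}
Begin with $W_2=x(x^2+1)$, $X_2=\{0\}$ and $Z_2=\{\pm\sqrt{-1}\}$. Given the data for $n$, take a large real $y$ and put
$$W_{n+1}(x)=(1-x/y)\,W_n(x).$$
Add the new root $y$ to $X_n$ if $r_{n+1}=r_n+1$, and to $Z_n$ if $r_{n+1}=r_n$. The hypotheses of the lemma hold, by \eqref{eq.path}.

We claim that $\mu_n(G_{n+1})\to\mu_n(G_n)$ as $y\to\infty$. At each root $w$ of $W_n$ we have $W_{n+1}'(w)\to W_n'(w)$. If $y$ was added to $Z_n$, the nodes of $G_{n+1}$ are those of $G_n$ and the amplitudes converge. If $y$ was added to $X_n$, then $Z_{n+1}=Z_n$, and the claim follows from \eqref{eq.residues}.

Since $V_2,\dots,V_n$ are open, a sufficiently large $y$ gives $\mu_k(G_{n+1})\in V_k$ for $k\le n$. Fix such a $y$, and take $V_{n+1}$ from the lemma. This completes the induction.

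The last signal $G_{2d}$ lies in $\cP_d$. By \eqref{eq.nested}, every $F\in\cP_d$ close to it has $L_n(F)=r_n$ for $2\le n\le2d$. Hence $\kappa_l(F)=k_l$ for $1\le l<d$. Also $L_2(F)=1$ forces $m_0(F)\ne0$, so $\kappa_0(F)=0$. Theorem \ref{thm.catalan} is proved.
\end{proof}

\noindent{\bf Remark 1.} The moments $m_0,\dots,m_p$ define the binary form $f(u,v)=\pair{F}{(u+xv)^p}$, and dropping the last moment corresponds to taking $\partial f/\partial u$. The set of forms of real Waring rank at most $l$ lies between $Y_{p+1,l}$ and its closure. Let $\rho_k$ be the real rank of the form $\partial^{p-k}f/\partial u^{p-k}$ of degree $k$. By Theorem \ref{thm.catalan} with $d>p$, the sequences $(\rho_1,\dots,\rho_p)$ that occur on open sets of forms are exactly those with
$$\rho_1=1,\qquad \rho_{k+1}-\rho_k\in\{0,1\},\qquad 2\rho_k\ge k+1 .$$
The resulting range $(p+1)/2\le\rho_p\le p$ of the last term is the theorem of \cite{Ble}.

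\section{Linear images of hyperbolic polynomials}\label{sec.closed}

A linear image of a closed cone need not be closed. For example, the non-negative quadratics $ax^2+bx+c$ project to the set $\{c>0\}\cup\{(0,0)\}$ in the $(b,c)$ plane. In this section we show that no such example exists for $\cH_l$.

\begin{theorem}\label{thm.closed}
For every linear map $A:\Pi_l\to\R^N$ the set $A(\cH_l)$ is closed.
\end{theorem}

The fibers of such maps, for monic polynomials, are the hyperbolic slices of Riener and Schabert \cite{RS}, who study their local extreme points and their compactness. We have not found Theorem \ref{thm.closed} in the literature. The proof splits a sequence of hyperbolic polynomials into terms of decreasing orders of magnitude. It then shows that each initial part of the splitting becomes hyperbolic when its terms are given suitable fixed weights.

\begin{proof}
Let $q_n\in\cH_l$ and $Aq_n\to y$. We may assume that $y\ne0$, and so that $q_n\ne0$. After passing to a subsequence we can write
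\begin{equation}\label{eq.scales}
q_n=\sum_{i=0}^I c_{i,n}v_i,\qquad c_{i,n}>0,\qquad \frac{c_{i+1,n}}{c_{i,n}}\to0,
\end{equation}
with fixed orthonormal $v_0,\dots,v_I\in\Pi_l$. Indeed, arrange that $q_n/\|q_n\|$ converges, call the limit $v_0$, and let $c_{0,n}$ be the scalar product of $q_n$ and $v_0$. The remainder $q_n-c_{0,n}v_0$ is orthogonal to $v_0$ and is $o(c_{0,n})$. If it vanishes along a subsequence we stop. Otherwise we repeat the step with the remainder. The process ends after at most $l+1$ steps.

\begin{lemma}\label{lem.flag}
There are $\e_0=1$ and $\e_1,\dots,\e_I>0$ such that all the polynomials $w_i=\e_0v_0+\dots+\e_iv_i$ are hyperbolic.
\end{lemma}

\begin{proof}
We regard a non-zero $f\in\Pi_l$ as having $l$ roots on the Riemann sphere, of which $l-\deg f$ are at $\infty$. These roots depend continuously on $f$. By the Taylor coefficients of $f$ at $\infty$ we mean those of the reversed polynomial $x^lf(1/x)$ at $0$. We write $\ord_zf$ for the order of vanishing of $f$ at $z$.

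The polynomial $v_0=\lim q_n/c_{0,n}$ is hyperbolic. Let $Z\subset\R\cup\{\infty\}$ be its set of roots. We choose the $\e_i$ inductively, so that:
\begin{enumerate}[label=(\roman*)]
\item $w_i$ is hyperbolic, and its roots outside $Z$ are simple;
\item for $z\in Z$ and $k=\min_{j\le i}\ord_zv_j$ we have $\ord_zw_i=k$, and the $k$-th Taylor coefficients of $w_i$ and of $q_n$ at $z$ have the same sign for large $n$.
\end{enumerate}
Both properties hold for $w_0=v_0$. Assume them for $w_{i-1}$, and let $w=w_{i-1}+\e v_i$ with a small $\e>0$.

Surround the distinct roots of $w_{i-1}$ by small disjoint discs, symmetric under conjugation and containing no other points of $Z$. For small $\e$ each disc contains as many roots of $w$ as of $w_{i-1}$. A disc centered outside $Z$ contains a single root of $w$, which is therefore real and simple.

It remains to consider a point $z\in Z$. Real shifts and reversal preserve $\cH_l$, so we may take $z=0$. Let $\alpha x^k$ and $\beta x^{k'}$ be the lowest non-zero terms of $w_{i-1}$ and of $v_i$.

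If $k'\ge k$, then for small $\e$ the lowest term of $w$ has degree $k$ and the sign of $\alpha$. All $k$ roots stay at $0$, and (ii) is preserved.

Let $r=k-k'\ge1$, and write $q_n=\sum_tb_{t,n}x^t$. The polynomials $v_0,\dots,v_{i-1}$ are divisible by $x^k$, and at least one of them is not divisible by $x^{k+1}$. So \eqref{eq.scales} and (ii) give
\begin{equation}\label{eq.coefficients}
\frac{b_{k',n}}{c_{i,n}}\to\beta,\qquad
b_{t,n}=O(c_{i,n})\ \text{ for } t<k,\qquad
\sgn(\alpha)\,\frac{b_{k,n}}{c_{i,n}}\to+\infty .
\end{equation}
The lowest term of $w$ is $\e\beta x^{k'}$, so (ii) holds for $w$ at $z$. We must show that the $r$ non-zero roots of $w$ in the disc are real and simple. For $r=1$ this follows by conjugation.

For $r\ge2$ we use the device from the classical proof of Newton's inequalities. Differentiate $q_n$ exactly $k'$ times, reverse the result in $\Pi_{l-k'}$, differentiate $l-k$ times, and reverse in $\Pi_r$. By Rolle's theorem we obtain a hyperbolic polynomial
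$$g_n(x)=\sum_{t=k'}^k\gamma_t\,b_{t,n}\,x^{t-k'},\qquad \gamma_t=\frac{t!\,(l-t)!}{(t-k')!\,(k-t)!}>0 .$$
Put $\lambda_n=|b_{k',n}/b_{k,n}|^{1/r}$. By \eqref{eq.coefficients}, $\lambda_n\to0$ and
$$\frac{g_n(\lambda_nx)}{|b_{k',n}|}\ \longrightarrow\ \gamma_k\sgn(\alpha)\,x^r+\gamma_{k'}\sgn(\beta).$$
The limit is hyperbolic, which forces $r=2$ and $\alpha\beta<0$.

Fix a small $\rho>0$ inside the disc. For small $\e$ the polynomial $w/x^{k-2}$ has the sign of $\alpha$ at $\pm\rho$ and the sign of $\beta$ at $0$. It therefore has a root in $(-\rho,0)$ and a root in $(0,\rho)$, and these are the two remaining roots in the disc.

Since there are finitely many points to consider, one small $\e=\e_i$ serves for all of them. Lemma \ref{lem.flag} follows.
\end{proof}

Let $i$ be the first index with $Av_i\ne0$. It exists because $y\ne0$. By \eqref{eq.scales} we have $Aq_n/c_{i,n}\to Av_i$, so $y$ is a positive multiple of $Av_i$. On the other hand $Aw_i=\e_iAv_i$. Thus $y$ is the image of a multiple of the hyperbolic polynomial $w_i$, and Theorem \ref{thm.closed} is proved.
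\end{proof}

\begin{corollary}
Let $\Psi:\R^l\to\R^N$ be symmetric, and affine in each variable. Then $\Psi(\R^l)$ is closed.
\end{corollary}

\begin{proof}
We have $\Psi(y_1,\dots,y_l)=A\big(\prod_i(x-y_i)\big)$ for a linear map $A$ on $\Pi_l$. Append the coefficient of $x^l$ to $A$ as a new coordinate, apply Theorem \ref{thm.closed}, and set this coordinate equal to $1$.
\end{proof}

Symmetry is essential here, as the map $(y_1,y_2)\mapsto(y_1,y_1y_2)$ shows.

\section{Error asymptotics}\label{sec.error}

We now show that the profile gives the exact orders of the errors \eqref{eq.error}. The leading constant is governed by the first moment that cannot be matched.

\begin{definition}\label{def.residual}
Let $F\in\cP_d$, $0\le l<d$ and $\kappa=\kappa_l(F)$. Put
$$c_l(F)=\inf_Q\big|\pair{F}{x^{\kappa-\deg Q}\,Q}\big|=\inf_Q\big|m_\kappa(F)-\Lambda_Q(x^\kappa)\big|,$$
where $Q$ runs over the monic hyperbolic polynomials of degree at most $l$ that fit $\kappa$ moments of $F$.
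\end{definition}

\begin{theorem}\label{thm.order}
Let $F\in\cP_d$, $0\le l<d$ and $\kappa=\kappa_l(F)$. The infimum $c_l(F)$ is attained and positive, and
$$\frac{c_l(F)}{\sqrt{l+1}}\ \le\ \liminf_{h\to0}\frac{E_l(F,h)}{h^{\kappa}}\ \le\ \limsup_{h\to0}\frac{E_l(F,h)}{h^{\kappa}}\ \le\ c_l(F).$$
If $l=0$ or $\kappa_{l-1}(F)<\kappa_l(F)$, then $E_l(F,h)=(c_l(F)+o(1))\,h^\kappa$.
\end{theorem}

\begin{proof}
For $s\le l$ and $J\ge0$ define a linear map on $\Pi_l$ by
$$A_{s,J}(f)=\big(f_s,f_{s+1},\dots,f_l;\ \pair{F}{f},\pair{F}{xf},\dots,\pair{F}{x^Jf}\big),$$
where $f_t$ is the coefficient of $x^t$ in $f$. For polynomials $Q$ of degree $s$, the values $\pair{F}{x^{\kappa-s}Q}$ in Definition \ref{def.residual} are the numbers $\tau$ such that
$$(1,0,\dots,0;\,0,\dots,0,\tau)\in A_{s,\kappa-s}(\cH_l).$$
By Theorem \ref{thm.closed} they form a closed set. This set does not contain $0$, since no such $Q$ fits $\kappa+1$ moments. Hence $c_l(F)$ is attained and positive.

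Let $Q$ attain it. Contract the signals of Lemma \ref{lem.basic}(b) by $h$, and pass to the limit. By Lemma \ref{lem.basic}(a),
$$E_l(F,h)^2\le\sum_{k=\kappa}^{2d-2}h^{2k}\big(m_k(F)-\Lambda_Q(x^k)\big)^2=c_l(F)^2h^{2\kappa}+O(h^{2\kappa+2}).$$
This is the upper bound. For the lower bound we convert approximate fits of $F_h$ into an exact fit of $F$.

\begin{lemma}\label{lem.transfer}
Let $F\in\cP_d$ and $h_n\to0$. Let $Q_n$ be a convergent sequence of hyperbolic polynomials of bounded degree. Assume that the limit has a coefficient $b\ne0$ at $x^s$, where $s<d$. Suppose that, for an integer $k\ge s$ and some $C\ge0$,
$$|\pair{F_{h_n}}{x^jQ_n}|\le(C+o(1))\,h_n^{k},\qquad 0\le j<d .$$
Then some monic hyperbolic $q$ of degree $s$ fits $k$ moments of $F$ and satisfies $|\pair{F}{x^{k-s}q}|\le C/|b|$.
\end{lemma}

\begin{proof}
Let $b_n\to b$ be the coefficient of $x^s$ in $Q_n$, and put
$$q_n(x)=\frac{Q_n(h_nx)}{b_nh_n^s}.$$
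This polynomial is hyperbolic. Its coefficient at $x^s$ is $1$, and its higher coefficients tend to $0$. Its lower coefficients may be unbounded. We have
$$|\pair{F}{x^jq_n}|=\frac{|\pair{F_{h_n}}{x^jQ_n}|}{|b_n|\,h_n^{s+j}}\le\Big(\frac{C}{|b|}+o(1)\Big)h_n^{k-s-j},\qquad 0\le j<d .$$
Put $J=\min(k-s,d-1)$. The vectors $A_{s,J}(q_n)$ are bounded, so a subsequence converges. By Theorem \ref{thm.closed} the limit equals $A_{s,J}(q)$ for a hyperbolic $q$.

This $q$ is monic of degree $s$, and $\pair{F}{x^jq}=0$ for $j<\min(k-s,d)$. If $k-s\ge d$, then $q$ vanishes at the $d$ nodes of $F$, which is impossible since $s<d$. So $J=k-s$, and both assertions follow.
\end{proof}

Let $C=\liminf_{h\to0}h^{-\kappa}E_l(F,h)$, which is finite by the upper bound. Choose $h_n\to0$ and signals $\tilde F_n$ with at most $l$ nodes such that
$$\|\bar m(F_{h_n})-\bar m(\tilde F_n)\|=(C+o(1))\,h_n^\kappa .$$
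Let $Q_n\in\cH_l$ have norm one and vanish at the nodes of $\tilde F_n$. For $j<d$ the degree of $x^jQ_n$ is at most $2d-2$. So the Cauchy--Schwarz inequality gives
$$|\pair{F_{h_n}}{x^jQ_n}|=|\pair{F_{h_n}-\tilde F_n}{x^jQ_n}|\le(C+o(1))\,h_n^\kappa .$$
Pass to a subsequence along which $Q_n\to\sum_{s\le l}\beta_sx^s$, with $\sum\beta_s^2=1$. Since $\kappa\ge l$, Lemma \ref{lem.transfer} applies with $k=\kappa$ to every $s$ with $\beta_s\ne0$. It yields
$$\kappa_s(F)\ge\kappa\qquad\text{and}\qquad C\ge|\beta_s|\,c_l(F).$$
Some $|\beta_s|$ is at least $1/\sqrt{l+1}$, which proves the lower bound. If $l=0$ or $\kappa_{l-1}(F)<\kappa$, then only $\beta_l$ can be non-zero. In that case $|\beta_l|=1$ and $C\ge c_l(F)$. Theorem \ref{thm.order} is proved.
\end{proof}

Admissible sequences are strictly increasing. So Theorems \ref{thm.catalan} and \ref{thm.order} together complete the solution of Problem \ref{prob.main}.

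\begin{corollary}\label{cor.main}
For every $F$ in the open dense set $U_d$ and every $l<d$,
$$E_l(F,h)=(c_l(F)+o(1))\,h^{\kappa_l(F)},\qquad c_l(F)>0 .$$
The sequences of error exponents that occur on non-empty open subsets of $\cP_d$ are exactly the $\frac1d\binom{2d-2}{d-1}$ admissible sequences.
\end{corollary}

\noindent{\bf Remark 2.} The orders of the Hankel singular values do not distinguish these sequences. For generic $F$ we can write $H_d(F)=T\diag(\theta_0,\dots,\theta_{d-1})T^T$, with $T$ unit lower triangular and all $\theta_l\ne0$. Then
$$H_d(F_h)=T_h\diag(\theta_0,\theta_1h^2,\dots,\theta_{d-1}h^{2d-2})\,T_h^T,$$
where $(T_h)_{ij}=h^{i-j}T_{ij}$, so that $T_h$ tends to the identity. Thus the $(l+1)$-st singular value is asymptotic to $|\theta_l|h^{2l}$, whatever the profile.

At the noise level $h^{n-1/2}$, $3\le n\le d+1$, the numerical rank is therefore $\lceil n/2\rceil$. The least number of real nodes compatible with this noise level is $L_n(F)$, which takes each value from $\lceil n/2\rceil$ to $n-1$ on an open set.

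\medskip

\noindent{\bf Remark 3.} The effect is already visible for
$$F(x)=\delta(x+1)-4\delta(x)+\delta(x-1),\qquad \bar m(F)=(-2,0,2,0,2).$$
Here $\kappa_1=2$. A monic quadratic fits three moments exactly when it has the form $Q=x^2+bx+1$, and then $\pair{F}{xQ}=2b$. Hyperbolicity means $|b|\ge2$. So $\kappa_2=3$ and $c_2(F)=4$, the optimum being a double node. Hence $E_2(F,h)\sim4h^3$, while the smallest singular value of $H_3(F_h)$ is asymptotic to $4h^4$.

\medskip

Finally we allow several clusters, and Fourier measurements. Fix signals $F^i\in\cP_{d_i}$, $d_i\ge 1$, and distinct real centers $z_i$, for $i=1,\dots,M$. Put
$$G_h(x)=\sum_{i=1}^MF^i_h(x-z_i),\qquad d=d_1+\dots+d_M,$$
and set $\kappa_s(F^i)=\infty$ for $s\ge d_i$. For a signal $G$, let $\|G\|_*$ denote either $\|\bar m(G)\|$ or $\sup_{|\omega|\le\Omega}|\pair{G}{e^{\sqrt{-1}\,\omega x}}|$, with a fixed $\Omega>0$.

\begin{theorem}\label{thm.clusters}
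Let $0\le l<d$ and
$$K=\max_{l_1+\dots+l_M\le l}\ \min_{1\le i\le M}\ \kappa_{l_i}(F^i).$$
For either choice of $\|\cdot\|_*$ there are constants $C_1,C_2>0$ such that, for all small $h$,
$$C_1h^K\le\inf_{\tilde F\in\cP_0\cup\dots\cup\cP_l}\|G_h-\tilde F\|_*\le C_2h^K .$$
\end{theorem}

\begin{proof}
The number $K$ is finite, because $l<d$ forces $l_i<d_i$ for some $i$.

For the upper bound take an optimal $(l_1,\dots,l_M)$, and leave the clusters with $l_i\ge d_i$ unchanged. For any other $i$ put $\kappa=\kappa_{l_i}(F^i)\ge K$. Choose a monic hyperbolic $Q$ of degree $s\le l_i\le\kappa$ that fits $\kappa$ moments of $F^i$.

As in Lemma \ref{lem.basic}(b), interpolation at $s$ distinct points sufficiently close to the roots of $Q$ gives a signal $S$ with
$$|m_k(S)-m_k(F^i)|\le h^\kappa,\qquad k<\kappa .$$
By Newton's interpolation formula, $|\pair{F^i-S}{g}|\le C\|g\|_{C^s(B)}$ for smooth $g$, where the interval $B$ and the constant $C$ do not depend on $h$. For a smooth $f$, the function $g(x)=f(z_i+hx)$ differs from its Taylor polynomial of degree less than $\kappa$ by $O(h^\kappa)$ in $C^s(B)$. Hence $\pair{F^i-S}{g}=O(h^\kappa)$, uniformly over the functions $f$ that define $\|\cdot\|_*$. Replacing each such cluster by $S_h(x-z_i)$ proves the upper bound.

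\smallskip

For the lower bound we need a smooth real function $\phi$, non-zero at all the centers, such that
\begin{equation}\label{eq.test}
|\pair{G}{f\phi}|\le C\,\|f\|\,\|G\|_*\qquad\text{for all signals } G \text{ and all } f\in\Pi_{2d-2}.
\end{equation}
For moments take $\phi=1$. For Fourier data take the Fourier transform of a smooth, even, non-negative bump function with a sufficiently small support in $(-\Omega,\Omega)$. Then \eqref{eq.test} follows by integration by parts.

Suppose that $\|G_{h_n}-\tilde F_n\|_*=o(h_n^K)$, where $h_n\to0$ and $\tilde F_n$ has at most $l$ nodes. Let $Q_n\in\cH_l$ have norm one and vanish at these nodes. We may assume that $Q_n\to Q_\infty$. The numbers $l_i=\ord_{z_i}Q_\infty$ have sum at most $l$. So for some $i$ we have $\kappa:=\kappa_{l_i}(F^i)\le K$, and in particular $l_i<d_i$.

For $j<d_i$ fix a smooth function that equals $(x-z_i)^j/\phi(x)$ near $z_i$ and vanishes near the other centers. Let $R_{j,n}\in\Pi_{d-1}$ interpolate it at the nodes of $G_{h_n}$. By Newton's formula the $R_{j,n}$ are bounded. For large $n$, inequality \eqref{eq.test} gives
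$$\pair{F^i_{h_n}}{x^jQ_n(x+z_i)}=\pair{G_{h_n}-\tilde F_n}{R_{j,n}Q_n\phi}=o(h_n^\kappa).$$
Apply Lemma \ref{lem.transfer} to $F^i$ and $Q_n(x+z_i)$, with $s=l_i$, $k=\kappa$ and $C=0$. It produces a monic hyperbolic polynomial of degree $l_i$ that fits $\kappa+1$ moments of $F^i$. This contradicts the definition of $\kappa$, and Theorem \ref{thm.clusters} is proved.
\end{proof}

\noindent{\bf Remark 4.} The constants in this section depend on the signal, so our estimates do not replace the uniform bounds of \cite{GY,LA,LZ}. Theorems \ref{thm.order} and \ref{thm.clusters} hold for all signals, but Theorem \ref{thm.catalan} lists only the profiles that occur on open sets. We do not know the complete list of non-generic profiles.

\end{document}
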